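\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{axiomR}{Axiom R}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\Large\bfseries The Reversible Trader:\\[2pt]
Records, the Arrow of Time, and\\[2pt]
Learning Without Recurrence or Mixing\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Guarantees for a rule learned from one market history usually assume that the history mixes, or that the future repeats its states. We show that parametric rules, refitted as data arrive, need neither assumption. The results cover every \emph{tame} (o-minimal) class, including linear threshold rules, decision trees and neural networks of fixed size, with no bound on parameters, features or margins. First, we determine the price of dependence. If the features are driven by any stationary latent Markov chain, one procedure has expected regret $\sqrt n+\iota n$, up to logarithmic factors, against every fixed rule in the class. Here $\iota\in[0,1]$ measures how far the chain is from time-reversible. Both terms are necessary. A reversible market can therefore be learned at the rate of independent data, however slowly it mixes and however many states it has. Second, we find the exact premise that this form of induction requires. A family of stationary processes permits learning of all tame classes if and only if it permits learning of a single threshold, and this holds if and only if its statistics rarely set records. Third, we show that capacity cannot replace tameness. There is a class of VC dimension at most six that no procedure can learn from reversible chains, even when the labels are noiseless and the spectral gap is arbitrarily close to one.
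\end{abstract}

\section{Introduction}

\subsection{The question}

A trader has one history, and its periods are dependent. What must she assume about it before she can expect a fitted rule to work in the next period?

Li \cite{li} answers with five axioms on a latent market state. Two of them control dependence. The recurrence axiom lets the future visit a state at most $\Lambda$ times as often as the past did. The persistence axiom bounds the coherence time $\ell$ of the state. Both are demanding. A finite $\Lambda$ excludes every new state, and Li shows that $\Lambda$ cannot be estimated. He also reports coherence times of about a thousand trading days for macroeconomic variables, so that a long history contains few independent visits. Most learning theory for dependent data makes a similar demand through a mixing time.

We ask whether anything of this kind is needed, and what the weakest sufficient premise is.

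\subsection{The premise and its precise form}

Some premise is needed. Take the rule ``buy when the indicator is below $\theta$''. The market can present values that close in on the right threshold by bisection. Each label is then unpredictable, although a fixed rule gets all of them right.

This market has a visible symptom: a fixed function of its state, the closeness to $\theta$, sets a record in every period. We prove that frequent records are the only obstruction, for any number of parameters. We then bound their frequency. A steady run of records distinguishes forward time from backward time, so a reversible chain cannot sustain one. It sets about $\sqrt n$ records at most, whatever its speed of mixing.

\subsection{One constant}

The only feature of the latent chain that enters our bound is its \emph{irreversibility} $\iota$, a divergence between one transition and the same transition run backwards. The procedure does not need to know it. Li's reference chain has $\iota=0$ for every $\ell$.

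\begin{center}\small
\begin{tabularx}{\linewidth}{XXl}
\toprule
\textbf{Question} & \textbf{Answer} & \textbf{Source}\\
\midrule
What must be assumed? & That records are rare & Thm.~\ref{thm:equiv}\\
What does slow mixing cost? & Logarithmic factors, if $\iota=0$ & Thm.~\ref{thm:main}\\
What does irreversibility cost? & Order $\iota$ per period, at worst & Thms.~\ref{thm:main}, \ref{thm:lower}\\
Is finite VC dimension enough? & No, even with $\ell$ near $1$ & Thm.~\ref{thm:vc}\\
Is the cost polynomial in the number of parameters? & No & Thm.~\ref{thm:exp}\\
\bottomrule
\end{tabularx}
\end{center}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{The minimax rate without mixing} (Theorems~\ref{thm:main} and \ref{thm:lower}). Over all stationary latent chains, regret is at most $\sqrt n+\iota n$ up to logarithms for every tame class. Thresholds already attain this rate. The upper bound assumes nothing about the returns beyond bounded losses.
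\item \textbf{A necessary and sufficient axiom} (Theorem~\ref{thm:equiv}). It applies to arbitrary stationary processes and reduces all tame classes to one threshold.
\item \textbf{A deterministic regret inequality} (Theorem~\ref{thm:path}). On any sequence, regret against a rule with $d$ parameters is controlled by the record counts of $d$ statistics.
\item \textbf{Two limits} (Theorems~\ref{thm:vc} and \ref{thm:exp}). Finite VC dimension does not imply learnability under a spectral gap. Without a gap, linear threshold rules can require exponentially many periods.
\end{enumerate}

\subsection{The shape of the paper}

Section~\ref{sec:objects} fixes notation. Section~\ref{sec:axiom} states the axiom and its necessity, Section~\ref{sec:proc} builds the procedure, and Section~\ref{sec:price} gives its rate. Sections~\ref{sec:capacity} and \ref{sec:limits} describe the limits of the results. The proofs are in Appendix~\ref{app:proofs}.

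\section{Related work}

\textbf{Learning from a random walk.} The closest work is that of Aldous and Vazirani \cite{av}. They proposed learning from a random walk on a graph with no mixing assumption. They obtained a mistake bound of order $\sqrt n$, up to a factor depending on the starting state, for noiseless labels and a monotone sequence of hypotheses. That is essentially one threshold. We know of no earlier extension to general parametric classes. Theorem~\ref{thm:main} gives one, with arbitrary labels, and Theorem~\ref{thm:vc} rules out an extension to all VC classes. Chikina, Frieze and Pegden \cite{cfp} bound the probability that the endpoint of a reversible trajectory is an outlier. Our Lemma~\ref{lem:records} adapts their device of joining two independent branches, and its $\sqrt n$ scale is the one found in these two papers.

\textbf{Mixing and its substitutes.} VC theory extends to $\beta$-mixing data by blocking \cite{yu,kv}. Gamarnik's spectral-gap bounds for finite chains also involve the number of states \cite{gamarnik}. Adams and Nobel \cite{an} prove uniform convergence for each VC class under each ergodic process, without a rate. Theorem~\ref{thm:vc} shows that no rate can depend on the VC dimension and the gap alone, for any learning method. The results of \cite{simchowitz,zt} reduce or remove the cost of mixing in well-specified regression, under small-ball or hypercontractivity conditions. We assume neither a correct model nor such conditions.

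\textbf{Online learning.} On arbitrary sequences, binary classes are learnable exactly when their Littlestone dimension is finite \cite{littlestone,bps}. This excludes thresholds. Smoothed analysis recovers VC classes by bounding the conditional densities of the features \cite{hrs,blanchard}, an assumption close in spirit to Li's $\Lambda$. Hanneke \cite{hanneke} studies the processes that admit consistent learning of all measurable functions. Our question concerns parametric classes and guarantees that are uniform over a family of processes. We use the interval aggregation method of \cite{dgs}.

\textbf{Tame geometry.} Eliminating a variable by test points comes from quantifier elimination \cite{lw}. Johnson and Laskowski \cite{jl} used induction on parameters to construct sample compression schemes for o-minimal classes, and Lemma~\ref{lem:elim} is a version of that idea. The new step is to take each test point from an earlier block of the history, at its own time scale, and to count the failures by records.

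\section{The objects}\label{sec:objects}

The horizon $n\ge2$ is a power of two, and $\log$ has base two. In period $t$ a \emph{procedure} sees a feature $X_t\in\R^p$, takes a position $A_t\in[-1,1]$, and then sees a loss function $L_t:[-1,1]\to[0,1]$. Losses are convex and $1$-Lipschitz and otherwise arbitrary. For a return $Y_t\in[-1,1]$, examples are $(a-Y_t)^2/4$ and the \emph{PnL loss} $(1-aY_t)/2$. For binary labels, the PnL loss is the error probability of a randomised classifier.

A class of rules with $d\ge1$ parameters and look-back $w$ is a map $(\theta,x_1,\dots,x_w)\mapsto h_\theta(x_1,\dots,x_w)\in[-1,1]$, with $\theta\in\R^d$. The features with $-w<t\le0$ are given at the start. For a set $J$ of periods, put
\[
\Reg_J(\theta)=\sum_{t\in J}\Big[L_t(A_t)-L_t\big(h_\theta(X_{t-w+1},\dots,X_t)\big)\Big],
\qquad \Reg_n=\Reg_{\{1,\dots,n\}}.
\]

\begin{definition}[Tame class]
The class is \emph{tame} if the graph of $h$ is definable in an o-minimal expansion of the real field.
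\end{definition}

Any fixed finite program built from arithmetic, $\exp$, $\ln$, comparisons and branching defines a tame class \cite{wilkie}. Examples are moving-average crossovers, conjunctions of threshold conditions, and trees or neural networks of fixed size. We use three standard facts \cite{vdd}.
\begin{itemize}
\item First-order formulas in definable sets give definable sets.
\item Definable sets are Borel.
\item For definable $D\subseteq\R^k\times\R$, the fibres $\{y:(x,y)\in D\}$ are finite unions of points and intervals, and their number of boundary points is bounded uniformly in $x$.
\end{itemize}
Throughout, $C$ denotes a constant depending only on the class. The \emph{threshold class} is $h_\theta(x)=\sgn(\theta-x)$.

\subsection{Forward and backward time}

Let $(Z_t)$ be a stationary Markov chain on a standard Borel space, with marginal law $\nu$. It need not be ergodic. Let $F$ be the law of $(Z_0,Z_1)$, and let $\bar F$ be the average of $F$ and the law of $(Z_1,Z_0)$. Put $r=dF/d\bar F\in[0,2]$.

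\begin{definition}[Irreversibility]
Set $v(z)=\E_{\bar F}[(r-1)^2\mid Z_0=z]\in[0,1]$ and $\iota^2=\int v\,d\nu$.
\end{definition}

On a countable space,
\[
\iota^2=\frac12\sum_{z,z'}\frac{(F(z,z')-F(z',z))^2}{F(z,z')+F(z',z)} .
\]
The chain is reversible exactly when $\iota=0$. Conditionally independent emissions can be included in the state without changing $r$. Features of the form $X_t=\phi(Z_t)$ therefore cover hidden Markov models.

\section{The axiom of rare records}\label{sec:axiom}

A term of a finite sequence is a \emph{record} if it strictly exceeds all earlier terms. The first term counts as a record. The $i$th \emph{bar} of length $m$ is $(Z_{(i-1)m},\dots,Z_{im})$, so adjacent bars share an endpoint. A \emph{summary} is a measurable function of a bar that is unchanged when the bar is read backwards. The high, the low and the realised variance are examples. Scalar summaries may take the value $-\infty$.

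Let $\mathcal F$ be a family of stationary processes, not necessarily Markov. Bar lengths and numbers of bars are powers of two in the following axiom and definition.

\begin{axiomR}[Rare records]
For each bar length, the expected number of records of a scalar summary over $K$ consecutive bars is $o(K)$, uniformly over summaries and over processes in $\mathcal F$.
\end{axiomR}

\begin{proposition}[Families that satisfy the axiom]\label{prop:examples}
Axiom R holds for:
\begin{enumerate}
\item[(i)] the family of all stationary reversible Markov chains;
\item[(ii)] any family in which, for each bar length, the average of a $\{0,1\}$-valued summary over $K$ bars has variance tending to zero uniformly.
\end{enumerate}
\end{proposition}

Case (ii) includes every uniformly $\alpha$-mixing family. It also includes Li's persistence axiom when that axiom is imposed on summaries. Case (i) shows that Axiom R is strictly weaker than either.

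\subsection{Why the axiom is necessary, and why it suffices}

\begin{definition}[Learnability]
A \emph{reading} at bar length $b$ takes $X_t$ to be an $\R^p$-valued summary of the $t$th bar. At $b=1$ we also allow $X_t=\phi(Z_t)$ for any measurable $\phi$. A class is \emph{learnable over $\mathcal F$} if for every $b$ there are procedures with $\E\Reg_n(\theta)\le o(n)$, uniformly over processes, readings at length $b$, losses and fixed $\theta$.
\end{definition}

\begin{theorem}[Records are the only obstruction]\label{thm:equiv}
For any family $\mathcal F$ of stationary processes, the following are equivalent:
\begin{enumerate}
\item[(a)] $\mathcal F$ satisfies Axiom R;
\item[(b)] the threshold class is learnable over $\mathcal F$;
\item[(c)] every tame class is learnable over $\mathcal F$.
\end{enumerate}
\end{theorem}

Necessity follows from the classical bisection argument \cite{littlestone}, in this form.

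\begin{lemma}[Each record can cost half a mistake]\label{lem:bisect}
Let $\psi_0,\dots,\psi_n$ be random variables in $\{1,\dots,R\}$, and let $N^+$ count their records after time $0$. For every procedure there are a map $x:\{1,\dots,R\}\to\R$ and a number $\theta$ outside its range such that, on $X_t=x(\psi_t)$ and $Y_t=\sgn(\theta-X_t)$, the expected total PnL loss is at least $\E N^+/2$.
\end{lemma}

\section{Past observations stand in for the parameters}\label{sec:proc}

A threshold can be replaced by a point just above the nearest past observation below it. The replacement remains correct until a nearer observation arrives, which is a record. We apply this to one parameter at a time.

\subsection{Pivots and surrogates}

Fix a finite grid $U\subset[-1,1]$ containing $-1$, and write $\lfloor\cdot\rfloor_U$ for rounding down to it. An \emph{atom} is a tuple $\alpha=(x_1,\dots,x_w,u)$. For a finite set $S$ of features, let $\mathcal A(S)=S^w\times U$.

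We define finite sets $\Phi_d,\dots,\Phi_0$ of definable predicates. A predicate in $\Phi_j$ has as arguments $\theta_1,\dots,\theta_j$ and a tuple $\boldsymbol\alpha$ of $q_j=2^{d-j}$ atoms. Start with $\Phi_d=\{\varphi\}$, where $\varphi(\theta;\alpha)$ says $h_\theta(x_1,\dots,x_w)\ge u$.

For $\chi\in\Phi_j$, let $b_{\chi,i}(\theta_{<j};\boldsymbol\alpha)$ be the $i$th smallest boundary point of $\{y:\chi(\theta_{<j},y;\boldsymbol\alpha)\}$, when it exists. By tameness, only boundedly many $i$ occur. A \emph{test term} $\tau$ at level $j$ is one of the symbols $-\infty$, $(\chi,i,=)$ or $(\chi,i,+)$. For $\xi\in\Phi_j$, the predicate $\xi^\tau(\theta_{<j};\boldsymbol\alpha,\boldsymbol\alpha')$ says that $\xi(\theta_{<j},y;\boldsymbol\alpha)$ holds
\begin{itemize}
\item for all sufficiently negative $y$, if $\tau=-\infty$;
\item at $y=b_{\chi,i}(\theta_{<j};\boldsymbol\alpha')$, if $\tau=(\chi,i,=)$;
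\item for all $y$ slightly greater than that point, if $\tau=(\chi,i,+)$.
\end{itemize}
It is false if the named point does not exist. Let $\Phi_{j-1}$ consist of all these $\xi^\tau$.

A \emph{pivot} at level $j$ is a pair $(\tau_j,\boldsymbol\alpha_j)$ of a test term and $q_j$ atoms. One pivot at each level determines a \emph{surrogate}
\[
\hat h(x_1,\dots,x_w)=\max\Big\{u\in U:\ \varphi^{\tau_d\tau_{d-1}\cdots\tau_1}\big((x_1,\dots,x_w,u),\boldsymbol\alpha_d,\dots,\boldsymbol\alpha_1\big)\Big\},
\]
with value $-1$ if the set is empty. A surrogate does not involve $\theta$.

For the analysis, fix $\theta$. For a nonempty finite set $S$, define
\[
f_j(S)=\max\big\{b_{\chi,i}(\theta_{<j};\boldsymbol\alpha):\ \chi\in\Phi_j,\ i\ge1,\ \boldsymbol\alpha\in\mathcal A(S)^{q_j},\ b_{\chi,i}(\theta_{<j};\boldsymbol\alpha)\le\theta_j\big\},
\]
with $\max\emptyset=-\infty$. For sets of bounded size this is a definable, hence Borel, function of their elements.

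\begin{lemma}[Elimination]\label{lem:elim}
To each nonempty finite $S$ one can assign level-$j$ pivots $\pi_j(S)$, with atoms in $\mathcal A(S)$, so that the following holds. Suppose $S_d\subseteq\dots\subseteq S_0$ and
\[
S'_j\subseteq S_{j-1},\qquad f_j(S'_j)\ge f_j(S_j)\qquad(1\le j\le d),
\]
all sets being finite and nonempty. Then the surrogate with pivots $\pi_j(S'_j)$ equals $\lfloor h_\theta\rfloor_U$ on $S_d^w$.
\end{lemma}

\subsection{The procedure}

Take $U$ to be the grid of mesh $2/n$. A \emph{dyadic interval} is a set $I=(s,s+m]\subseteq(0,n]$ of periods, where $m$ is a power of two dividing $s$. A \emph{specialist} $e$ consists of such an interval $I_e$ and a surrogate whose atoms are specified by grid points and time indices in $\{0,\dots,s\}$. It proposes the surrogate's position $A_{e,t}$ for $t\in I_e$. There are $M\le Cn^C$ specialists.

Give each specialist the initial weight $W_e=1$ and the rate $\eta_e=\frac12|I_e|^{-1/2}$. In period $t$, using only the specialists with $t\in I_e$, play and then update as follows:
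\begin{equation}\label{eq:proc}
A_t=\frac{\sum_e\eta_eW_eA_{e,t}}{\sum_e\eta_eW_e},
\qquad
W_e\leftarrow W_e\Big(1+\eta_e\big[L_t(A_t)-L_t(A_{e,t})\big]\Big).
\end{equation}
The procedure is deterministic and depends only on the class and on $n$.

\subsection{Regret is bounded by records}

For $J=(s,s+m]$, let $S(J)=\{X_{s+1},\dots,X_{s+m}\}$ in the \emph{open} convention, and add $X_s$ in the \emph{closed} convention. Fix either one. For dyadic $J\subseteq J'$, call $J$ a \emph{$j$-record in $J'$} if $f_j(S(J))>f_j(S(B))$ for every earlier dyadic $B\subseteq J'$ with $|B|=|J|$.

\begin{theorem}[The pathwise bound]\label{thm:path}
Fix a feature sequence, $\theta$, a dyadic interval $J^\circ$ and $\lambda\ge1$. Suppose that for every $j$, every dyadic $J'\subseteq J^\circ$ and every $m$, there are at most $\lambda\sqrt{|J'|/m}$ $j$-records of length $m$ in $J'$. Then, for every sequence of losses, procedure \eqref{eq:proc} satisfies
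\[
\Reg_{J^\circ}(\theta)\le C\lambda^d(\log n)^{d+1}\sqrt{|J^\circ|}.
\]
\end{theorem}

Each parameter is eliminated at a longer time scale than the preceding one. The record counts at successive scales multiply, and the square roots telescope. As a result, $d$ affects the power of the logarithm but not the power of $n$.

\section{The price of dependence}\label{sec:price}

\begin{lemma}[Reversible chains set few records]\label{lem:records}
Let $N$ count the records of a scalar summary over $K$ consecutive bars of a stationary reversible Markov chain. For every integer $q\ge1$,
\[
\PP\big(N\ge4q\sqrt K\big)\le2^{-q}.
\]
\end{lemma}

\begin{theorem}[Learning without mixing]\label{thm:main}
Let the class be tame with $d$ parameters. Let $X_t=\phi(Z_t)$, where $(Z_t)$ is any stationary Markov chain and $\phi$ is measurable, and put $V=\sum_{t=0}^{n-1}v(Z_t)$. For each $\theta$ and $\delta\in(0,1)$, with probability at least $1-\delta$, procedure \eqref{eq:proc} satisfies
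\[
\Reg_n(\theta)\le C\big(\log(n/\delta)\big)^{2d+2}\sqrt{n(1+V)}
\]
for all sequences of losses simultaneously. Consequently
\begin{equation}\label{eq:main}
\boxed{\ \sup_\theta\E\Reg_n(\theta)\le C(\log n)^{2d+2}\big(\sqrt n+\iota n\big).\ }
\end{equation}
\end{theorem}

The constant $C$ does not depend on the chain or on $\phi$. The chain may have no spectral gap, and it may never return to a state it has visited. The parameter $\theta$ may depend on the law of the market, so it can be chosen to optimise stationary performance.

\begin{theorem}[Both terms are necessary]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $n$, $\iota\in[0,1]$ and procedure, there is a finite stationary chain of irreversibility $\iota$, with features and binary labels determined by its state, on which a fixed threshold has zero PnL loss and the procedure has expected total loss at least $c(\sqrt n+\iota n)$.
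\end{theorem}

The regret bound also gives a guarantee for the next period.

\begin{corollary}[Deployed risk]\label{cor:deploy}
In Theorem~\ref{thm:main}, suppose that $(X_t,Y_t)$ is jointly stationary and $L_t=L(\cdot,Y_t)$. From $X_0$ and the preceding $n+w$ periods one can compute a position $\hat A$ with
\[
\E L(\hat A,Y_0)-\inf_\theta\E L\big(h_\theta(X_{-w+1},\dots,X_0),Y_0\big)
\le C(\log n)^{2d+2}\big(n^{-1/2}+\iota\big).
\]
\end{corollary}

This is consistent with Li's impossibility theorem \cite[Theorem 5.1]{li}. That construction freezes the rule and changes the state on the deployment date. We assume stationarity and refit in every period.

\section{Capacity alone does not decide what can be learned}\label{sec:capacity}

Under independence, finite VC dimension characterises the learnable binary classes, and the sample size is linear in that dimension. Both statements fail for reversible chains.

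\begin{theorem}[A VC class that cannot be learned]\label{thm:vc}
There is a class $\mathcal C$ of $\{\pm1\}$-valued functions on a countable set, of VC dimension at most $6$, with the following property. For every $n$, $\varepsilon\in(0,1)$ and procedure, there is a finite stationary reversible chain, with features and labels determined by its state, such that:
\begin{enumerate}
\item[(i)] all nontrivial eigenvalues of its transition matrix lie in $[-\varepsilon,\varepsilon]$;
\item[(ii)] some member of $\mathcal C$ has zero PnL loss;
\item[(iii)] the procedure has expected total PnL loss at least $(1-\varepsilon)n/2$.
\end{enumerate}
Likewise, for any method that fits a rule on $n$ periods, there is a chain satisfying (i) and (ii) on which that rule has expected loss at least $(1-\varepsilon)/2$ at an independent stationary state.
\end{theorem}

By (i), the maximal correlation between the past and the future at lag $k$ is at most $\varepsilon^k$. These chains are therefore exponentially $\alpha$-mixing, and they satisfy Li's persistence axiom with $\ell=1/(1-\varepsilon)$. Yet a perfect rule exists and no procedure does appreciably better than holding no position. Tameness cannot be replaced by finite VC dimension in Theorem~\ref{thm:equiv} or \ref{thm:main}.

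\begin{theorem}[The cost in $d$ is exponential]\label{thm:exp}
Consider the linear threshold rules $h_\theta(x,x')=\sgn(\langle\theta,x\rangle-x')$, with $\theta,x\in\R^d$ and $x'\in\R$. If $n\le2^{d-3}$, then for every procedure there is a stationary reversible chain on which a fixed rule has zero PnL loss and the procedure has expected total loss at least $n/3$.
\end{theorem}

Thus the factor multiplying $\sqrt n$ in \eqref{eq:main} cannot be polynomial in $d$ and $\log n$.

\section{Limitations and open problems}\label{sec:limits}

\textbf{1. The comparator is fixed.} It may depend on the law of the market but not on the realised features. We do not bound regret against the best rule in hindsight.

\textbf{2. The logarithms are not sharp.} We do not know the optimal power of $\log n$ for fixed $d$. The procedure uses $n^{O(w2^d)}$ specialists, so it establishes a rate and is not a practical algorithm.

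\textbf{3. Some classes need no premise.} A class that is uniformly Lipschitz in a bounded parameter can be learned on arbitrary sequences by discretising that parameter. Our results matter for discontinuous rules and for unbounded parameters or features.

\textbf{4. Irreversibility is a worst-case price.} A chain with large $\iota$ may be easy to learn from, for instance because it mixes.

\textbf{5. The classes are not characterised.} Theorem~\ref{thm:equiv} characterises the processes. The binary classes learnable from all reversible chains include the tame classes and those of finite Littlestone dimension, but not all VC classes. We do not know a combinatorial description of them.

\section{Conclusion}

For parametric rules that are refitted as data arrive, the necessary and sufficient premise is that records are rare. Mixing is one way to ensure this, and time-reversibility is another. Over all stationary latent chains, the worst-case excess loss per period is $n^{-1/2}+\iota$ up to logarithms, with no recurrence bound or coherence time. The result depends on the geometry of parametric rules, and a bound on VC dimension does not imply it.

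\appendix
\section{Proofs}\label{app:proofs}

The proofs appear in order of logical dependence.

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
If $f_j(S)=-\infty$, let $\pi_j(S)$ have the test term $-\infty$ and arbitrary atoms in $\mathcal A(S)$. Otherwise choose $\chi,i,\boldsymbol\alpha$ attaining $f_j(S)$. Use the atoms $\boldsymbol\alpha$, with the term $(\chi,i,=)$ if $f_j(S)=\theta_j$ and $(\chi,i,+)$ if $f_j(S)<\theta_j$.

Write $\pi_j(S'_j)=(\tau_j,\boldsymbol\alpha_j)$. We claim that, for all $\xi\in\Phi_j$ and $\boldsymbol\alpha\in\mathcal A(S_j)^{q_j}$,
\begin{equation}\label{eq:step}
\xi(\theta_{\le j};\boldsymbol\alpha)\iff\xi^{\tau_j}(\theta_{<j};\boldsymbol\alpha,\boldsymbol\alpha_j).
\end{equation}
If $f_j(S'_j)=\theta_j$, this is the definition. Otherwise, since $f_j(S'_j)\ge f_j(S_j)$, the set $\{y:\xi(\theta_{<j},y;\boldsymbol\alpha)\}$ has no boundary point in the interval $(f_j(S'_j),\theta_j]$. The truth value of $\xi$ is therefore constant on that interval, which proves \eqref{eq:step}.

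Let $\alpha\in\mathcal A(S_d)$. The tuple $(\alpha,\boldsymbol\alpha_d,\dots,\boldsymbol\alpha_{j+1})$ belongs to $\mathcal A(S_j)^{q_j}$, because $S'_i\subseteq S_{i-1}\subseteq S_j$ for $i>j$. Applying \eqref{eq:step} for $j=d,\dots,1$ gives
\[
\varphi(\theta;\alpha)\iff\varphi^{\tau_d\cdots\tau_1}(\alpha,\boldsymbol\alpha_d,\dots,\boldsymbol\alpha_1).
\]
Now take the largest $u\in U$ for which these statements hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
\emph{Aggregation.} Put $\Delta_{e,t}=L_t(A_t)-L_t(A_{e,t})\in[-1,1]$. By convexity, $\sum_e\eta_eW_e\Delta_{e,t}\le0$, so the total weight never exceeds $M$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, each specialist satisfies
\begin{equation}\label{eq:agg}
\sum_{t\in I_e}\Delta_{e,t}\le\frac{\ln M}{\eta_e}+\eta_e|I_e|
=\big(2\ln M+\tfrac12\big)\sqrt{|I_e|}.
\end{equation}

\emph{Good intervals.} Given a dyadic $I\subseteq J^\circ$, set $J_d=I$ and proceed for $j=d,\dots,1$. If $J_j$ is a $j$-record in $J^\circ$, stop and say that $I$ \emph{fails at level $j$}. Otherwise let $J_{j-1}\subseteq J^\circ$ be the smallest dyadic interval containing $J_j$ in which $J_j$ is not a $j$-record. Call $I$ \emph{good} if it never fails.

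Suppose $I=(s,s+m]$ is good. For each $j$ there is a dyadic $B_j\subseteq J_{j-1}$ that precedes $J_j$ and has $f_j(S(B_j))\ge f_j(S(J_j))$. Apply Lemma~\ref{lem:elim} with $S_j=S(J_j)$ and $S'_j=S(B_j)$. Every $B_j$ ends by time $s$, so the resulting surrogate belongs to a specialist on $I$. Except in the first $w-1$ periods of $I$, its position is within $2/n$ of that of $h_\theta$. By \eqref{eq:agg},
\begin{equation}\label{eq:good}
\Reg_I(\theta)\le\big(2\ln M+\tfrac12\big)\sqrt m+w+2\le C\sqrt m\,\log n .
\end{equation}
The final bound also holds for every singleton, since losses lie in $[0,1]$.

\emph{Counting failures.} Consider the intervals $I$ of length $m$ that fail at level $j$, and fix the lengths $m_i=|J_i|$ for $j\le i<d$. There are at most $(\log n)^{d-j}$ choices of these lengths. Put $m_d=m$.

The interval $J_j$ is a $j$-record in $J^\circ$, so it has at most $\lambda\sqrt{|J^\circ|/m_j}$ possible locations. Let $i>j$. By minimality of $J_{i-1}$, the interval $J_i$ is an $i$-record in the half of $J_{i-1}$ that contains it. This must be the right half, since a record in the left half is a record in the whole. Given $J_{i-1}$, there are thus at most $\lambda\sqrt{m_{i-1}/m_i}$ locations for $J_i$. The product of these counts is
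\[
\lambda\sqrt{\frac{|J^\circ|}{m_j}}\ \prod_{i=j+1}^d\lambda\sqrt{\frac{m_{i-1}}{m_i}}
=\lambda^{d-j+1}\sqrt{\frac{|J^\circ|}{m}} .
\]
Summing over $j$ and the lengths, at most $D\sqrt{|J^\circ|/m}$ intervals of length $m$ fail, where $D=d\lambda^d(\log n)^{d-1}$.

\emph{Partition.} We may assume $|J^\circ|>1$. Starting from $J^\circ$, which fails, bisect every failing interval of length greater than one. This partitions $J^\circ$ into good intervals and singletons, each with a failing parent. There are at most $2D\sqrt{|J^\circ|/m}$ pieces of length $m$, and at most $\log n$ lengths. Summing \eqref{eq:good} gives $\Reg_{J^\circ}(\theta)\le CD(\log n)^2\sqrt{|J^\circ|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:records}]
Extend the chain to all integer times. Let $m$ be the bar length and $\psi_i$ the summary of bar $i$. For nonnegative $u\in L^2(\nu)$, define
\[
(Tu)(z)=\sum_{t=1}^K\E\Big[\mathbf 1\{\psi_1>\psi_i\text{ for all }1<i\le t\}\,u(Z_{tm})\ \Big|\ Z_0=z\Big].
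\]
Given $Z_0$, the backward path is an independent copy of the forward path. Because a summary is invariant under reversal, the summaries along the backward path are $\psi_0,\psi_{-1},\dots$. Express one factor of $(Tu)^2$ through each path, and shift time by stationarity. This gives
\[
\|Tu\|_2^2=\sum_{s,t=1}^K\E\big[\mathbf 1_{E_{s,s+t}}\,u(Z_0)\,u(Z_{(s+t)m})\big],
\]
where
\[
E_{s,k}=\{\psi_s>\psi_i\text{ for }1\le i<s\}\cap\{\psi_{s+1}>\psi_i\text{ for }s+1<i\le k\}.
\]
For fixed $k$, at most two of these events occur. Indeed, if $s'\ge s+2$, then $E_{s,k}$ requires $\psi_{s+1}>\psi_{s'}$, while $E_{s',k}$ requires the opposite. Cauchy--Schwarz and stationarity now give
\[
\|Tu\|_2^2\le2\sum_{k=2}^{2K}\E[u(Z_0)u(Z_{km})]\le4K\|u\|_2^2 .
\]

By reversibility, $N$ has the same law as the number of indices $i\le K$ for which $\psi_i$ exceeds all of $\psi_{i+1},\dots,\psi_K$. Take $q$ such indices $i_1<\dots<i_q$ and put $i_{q+1}=K+1$. In each segment $[i_l,i_{l+1})$, the first value strictly exceeds the others. The $q$ segment lengths lie in $[1,K]$ and determine the indices. Summing over these lengths, with stationarity and the Markov property,
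\[
\E\binom Nq\le\int T^q1\,d\nu\le(2\sqrt K)^q .
\]
If $N\ge4q\sqrt K$, then $\binom Nq\ge(N/q)^q\ge(4\sqrt K)^q$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Comparison with a reversible chain.} The law $\bar F$ is symmetric and has marginals $\nu$. It therefore defines a stationary reversible chain, whose law we call $\bar\PP$. For $J=(s,s+m]$, put
\[
V_J=\sum_{t\in J}v(Z_{t-1}),\qquad \Gamma_J=\prod_{t\in J}r(Z_{t-1},Z_t).
\]
Then $\Gamma_J$ is the density of $\PP$ with respect to $\bar\PP$ on $(Z_s,\dots,Z_{s+m})$. Under $\bar\PP$, given the past, each factor has mean $1$ and second moment $1+v(Z_{t-1})\le e^{v(Z_{t-1})}$. Hence $\bar\E[\Gamma_J^2e^{-V_J}]\le1$. For any event $E$ determined by these states, Cauchy--Schwarz gives
\begin{equation}\label{eq:change}
\PP\big(E\cap\{V_J\le1\}\big)\le\sqrt{e\,\bar\PP(E)}.
\end{equation}

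\emph{Records.} Use the closed convention. For fixed $\theta$, $j$ and $m$, the value $f_j(S((s,s+m]))$ is a fixed function of the set $\{\phi(Z_s),\dots,\phi(Z_{s+m})\}$. It is thus a summary. There are at most $4dn^2$ triples $(j,J',m)$ of a level, a dyadic interval and a dyadic length. Take
\[
q=\lceil2\log(8dn^2/\delta)\rceil,\qquad\lambda=4q.
\]
Apply Lemma~\ref{lem:records} under $\bar\PP$, then \eqref{eq:change} and a union bound. With probability at least $1-\delta$, every dyadic $J'$ with $V_{J'}\le1$ has at most $\lambda\sqrt{|J'|/m}$ $j$-records of length $m$, for all $j$ and $m$. On this event, Theorem~\ref{thm:path} applies to every dyadic $J^\circ$ with $V_{J^\circ}\le1$.

\emph{Summation.} Since $v\le1$, the maximal dyadic intervals with $V_J\le1$ partition $(0,n]$. Unless there is only one, each has a parent with $V_J>1$. There are at most $V$ such parents of each length. The partition therefore has at most $1+2V\log n$ pieces, and over these pieces
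\[
\sum_J\sqrt{|J|}\le\sqrt{n(1+2V\log n)} .
\]
Summing Theorem~\ref{thm:path} proves the first assertion. For \eqref{eq:main}, take $\delta=1/n$ and use $\Reg_n\le n$, $\E V=n\iota^2$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deploy}]
For each $t\in\{1,\dots,n\}$, run a copy of the procedure whose $t$th round is period $0$. Let $\hat A$ be the average of their positions in that period. By convexity and stationarity,
\[
\E L(\hat A,Y_0)\le\frac1n\sum_{t=1}^n\E L(A_t,Y_t).
\]
Apply \eqref{eq:main} for each $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bisect}]
Take independent fair signs $\sigma_1,\dots,\sigma_R$, independent of the $\psi_t$, and set
\[
x(i)=\sum_{l<i}\sigma_l2^{-l},\qquad\theta=\sum_{l\le R}\sigma_l2^{-l}.
\]
Then $\theta-x(i)$ is nonzero and has sign $\sigma_i$. Condition on the sequence $\psi$. At a record time $t\ge1$, the features up to $t$ and the labels before $t$ depend only on the $\sigma_l$ with $l<\psi_t$. The label $Y_t=\sigma_{\psi_t}$ is therefore a fair sign independent of $A_t$, and the expected loss is $\frac12$. The total expected loss, averaged over the signs, is at least $\E N^+/2$. Some fixed choice of signs attains at least this average.
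\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On the cycle $\{1,\dots,4n\}$, start uniformly and step by $\pm1$ with probabilities $(1\pm\iota)/2$. Then $r=1\pm\iota$, so the irreversibility is $\iota$. With probability $\frac12$ the start lies in $(n,3n]$, and then the walk cannot wrap around by time $n$. On that event, the number of records of $\psi_t=Z_t$ after time $0$ equals the maximum displacement of the walk. Its expectation is at least $\iota n$. By monotone coupling with the symmetric walk, it is also at least a constant times $\sqrt n$. Apply Lemma~\ref{lem:bisect}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Part (i) follows from Lemma~\ref{lem:records}. For (ii), let $\omega_K\to0$ be the variance bound and fix $u\in(0,1)$. Choose $c$ with $\PP(\psi_1>c)\le u\le\PP(\psi_1\ge c)$. If $\psi_{K+1}$ is a record, then either it exceeds $c$ or none of $\psi_1,\dots,\psi_K$ reaches $c$. By Chebyshev's inequality, this has probability at most $u+\omega_K/u^2$. The probability of a record thus tends to zero uniformly, and so do its averages.
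\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
The threshold class is tame, so (c) implies (b).

\emph{(b) implies (a).} Suppose the axiom fails at bar length $b$. For some $\varepsilon>0$ and arbitrarily large $n$, there are a process and a summary with at least $\varepsilon n$ expected records among $\psi_0,\dots,\psi_{n-1}$. Truncate the summary to $[-k,k]$ and round it down to a multiple of $2^{-k}$. On each path, this preserves the records once $k$ is large. By dominated convergence, some finite-valued summary has at least $\varepsilon n/2$ expected records. For every procedure, Lemma~\ref{lem:bisect} then gives a reading at length $b$ and a threshold with expected regret at least $\varepsilon n/4-\frac12$. So (b) fails.

\emph{(a) implies (c).} Fix a tame class, a bar length $b$ and $\varepsilon\in(0,1)$, and let $U$ have mesh $\varepsilon$. Use the open convention if the features are summaries, and the closed convention if $X_t=\phi(Z_t)$. In both cases, $f_j(S(J))$ is a summary of the bar of length $b|J|$ that underlies $J$.

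Take a large power of two $m_d$. By Axiom R, choose successively powers of two $m_d<m_{d-1}<\dots<m_0$ with the following property. Among the dyadic intervals of length $m_j$ in one of length $m_{j-1}$, the expected fraction of $j$-records is at most $\varepsilon$. This choice is uniform over processes, readings and $\theta$. Let $n\ge m_0$.

A \emph{schedule} gives one instruction for each level $j$ and each dyadic interval $B$ of length $m_j$. At the end of $B$, the instruction either keeps the current level-$j$ pivot or installs a new one. A new pivot is specified by a test term, grid points, and time indices in $B$ or at its left endpoint. A schedule plays the surrogate of its current pivots, or $0$ if some pivot is missing. The number $M'$ of schedules satisfies
\[
\ln M'\le Cn\sum_{j=1}^d\frac{\ln(Cm_j/\varepsilon)}{m_j}\le\varepsilon^2n,
\]
provided $m_d$ was chosen large enough. We also require $w/m_d\le\varepsilon$. For convex losses in $[0,1]$, exponential weights has regret at most $\sqrt{(n/2)\ln M'}\le\varepsilon n$ against every schedule \cite[Theorem 2.2]{cbl}.

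On a given path, consider the schedule that installs $\pi_j(S(B))$ exactly when $B$ is a $j$-record in its ancestor of length $m_{j-1}$. For a period $t$, let $J_j$ be the dyadic interval of length $m_j$ containing it. Suppose that no $J_j$ is a $j$-record in $J_{j-1}$. The current level-$j$ pivot then comes from the last record $B_j\subseteq J_{j-1}$ before $J_j$, and $f_j(S(B_j))\ge f_j(S(J_j))$. By Lemma~\ref{lem:elim}, the schedule's position is within $\varepsilon$ of that of $h_\theta$, unless $t$ is among the first $w-1$ periods of $J_d$.

The expected fraction of excluded periods is at most $(d+1)\varepsilon$. Hence $\E\Reg_n(\theta)\le(d+3)\varepsilon n$ uniformly. Letting $\varepsilon$ decrease slowly with $n$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
The construction assigns a secret bit to each of a family of sets and reveals it to everyone outside that set. This device is borrowed from broadcast encryption \cite{fn}.

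\emph{The class.} For each prime $\Delta-1\equiv1\pmod4$, there are connected $\Delta$-regular graphs of arbitrarily large girth whose adjacency eigenvalues other than $\Delta$ have modulus at most $2\sqrt{\Delta-1}$ \cite{lps}. Take one of girth greater than $2n$, with $\Delta$ so large that $2/\sqrt\Delta\le\varepsilon$ and $(2n+1)/\Delta\le\varepsilon$. Its stationary simple random walk satisfies (i).

Let $\mathcal I$ be the set of pairs $(P,u)$, where $P$ is a simple path with at most $n$ edges and $u$ is a vertex outside $P$. For $\omega\in\{0,1\}^{\mathcal I}$, give the vertex $z$ the feature and label
\[
x_\omega(z)=\Big(z,\ (\omega_{P,u})_{(P,u):\,z\notin P\cup\{u\}}\Big),
\qquad
y_\omega(z)=(-1)^{\sum_P\omega_{P,z}} .
\]
Let $c_\omega$ equal $+1$ at the points $x_\omega(z)$ with $y_\omega(z)=+1$, and $-1$ everywhere else. Then (ii) holds. Let $\mathcal C$ contain all such $c_\omega$, using disjoint feature sets for different graphs and different $n$.

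\emph{VC dimension.} Suppose seven points are shattered. Some $c_\omega$ is positive on all of them, so they have the form $x_\omega(z)$ for seven vertices $z$ of one graph. Take $c_{\omega'}$ positive on exactly six, and a pair $(P,u)$ at which $\omega'$ differs from $\omega$. These six vertices have the same features under $\omega$ and $\omega'$, so they lie in $P\cup\{u\}$. Five of them, $z_1,\dots,z_5$, therefore lie in this order on $P$.

Now take $c_{\omega''}$ positive at the points of $z_1,z_2,z_4,z_5$ and negative at that of $z_3$. If $\omega''$ differs from $\omega$ at $(P',u')$, then $P'\cup\{u'\}$ contains those four vertices. Thus $P'$ contains one of $z_1,z_2$ and one of $z_4,z_5$. By the girth condition, two vertices are joined by at most one simple path with at most $n$ edges. It follows that $z_3\in P'$, and hence $u'\ne z_3$. So $z_3$ has the same feature and label under $\omega''$ as under $\omega$. This contradicts the choice of $c_{\omega''}$.

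\emph{Unpredictability.} Choose $\omega$ uniformly, independently of the walk. Flipping $\omega_{P,u}$ preserves all features on $P\cup\{u\}$ and all labels on $P$, and it reverses the label of $u$. With probability at least $1-n/\Delta$, the walk does not backtrack and so traces a simple path. Condition on such a path, and take $P=(Z_0,\dots,Z_{t-1})$ and $u=Z_t$. The label $Y_t$ is then a fair sign given everything the procedure has seen. The expected total loss is at least $(1-n/\Delta)n/2$, and some fixed $\omega$ attains at least this. This proves (iii).

For the last assertion, take $P=(Z_0,\dots,Z_n)$ and let $u$ be the independent state. It lies on $P$ with probability at most $(n+1)/\Delta$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Put $D=d-1$, so that $n2^{-D}\le\frac14$. Fix a small $\varepsilon>0$. We choose an integer $R$, a number $K$, a finite set $G$ and a number $H$, in that order.

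\emph{A random product.} For $1\le j\le D$ and $s\ge1$, let the $u_j(s)$ be independent and uniform on $\{0,\dots,R-1\}$. Let $N_s$ be the $d\times d$ matrix with $(j,j+1)$ entry $K^{R^{D-j}u_j(s)}$ and all other entries zero. Set $M_s=\exp(\pm N_s)$ with independent fair signs. The upper right entry of $M_1\cdots M_t$ is
\[
c_t=\sum_{1\le s_1\le\dots\le s_D\le t}\kappa(\mathbf s)\,K^{\sum_jR^{D-j}u_j(s_j)},
\qquad\frac1{D!}\le|\kappa(\mathbf s)|\le1,
\]
and $c_0=0$.

Choose $R$ so that, with probability at least $1-\varepsilon$, the values $u_j(1),\dots,u_j(n)$ are distinct for every $j$. Condition on this event. The exponents in $c_t$ are then distinct integers. The largest is found by taking $s_1$ to maximise $u_1$ on $[1,t]$, then $s_2$ to maximise $u_2$ on $[s_1,t]$, and so on. Each maximiser is conditionally uniform on its interval, so $\E(t-s_D)\le n2^{-D}\le\frac14$. Thus $s_D=t$ with conditional probability at least $\frac34$.

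In that case, the leading exponent in $c_t$ exceeds every exponent in every earlier $c_s$. For large enough $K$,
\begin{equation}\label{eq:dominate}
c_t\ne0\quad\text{and}\quad|c_s/c_t|\le\varepsilon/n\quad\text{for }0\le s<t.
\end{equation}

\emph{A stationary chain.} The law of $M_s$ has finite support and is invariant under inversion. Its support generates a nilpotent group, which is amenable. By F{\o}lner's criterion, this group has a finite subset $G$ such that, for $g_0$ uniform on $G$, all the products $g_t=g_0M_1\cdots M_t$ with $t\le n$ lie in $G$ with probability at least $1-\varepsilon$. Reject every step that would leave $G$. The resulting kernel is symmetric, so the chain is stationary and reversible.

Add to its state independent variables $\eta_t$, uniform on $[-1,1]$. With $e_1,\dots,e_d$ the standard basis, set
\[
\xi_t=g_te_d,\qquad X_t=\big(\xi_t,\ \langle\theta,\xi_t\rangle-\eta_t\big),\qquad Y_t=\sgn\eta_t .
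\]
The rule $h_\theta$ has zero loss. If no step is rejected, then $c_s=\langle a,\xi_s\rangle$ for $a=(g_0^{-1})^\top e_1$. For each $t$, with probability at least $\frac34-2\varepsilon$, no step is rejected and \eqref{eq:dominate} holds.

\emph{Unpredictability.} Draw $\theta$ uniformly from $[-H,H]^d$, and condition on an outcome of $(g_0,M_1,\dots,M_n)$ of the kind just described. The translation
\[
\theta\mapsto\theta+a/c_t,\qquad\eta_s\mapsto\eta_s+c_s/c_t\quad(0\le s\le t)
\]
preserves Lebesgue measure and all features up to time $t$. It moves $\eta_t\in(-1,0)$ into $(0,1)$. By \eqref{eq:dominate}, it keeps all earlier $\eta_s$ in $[-1,1]$ with unchanged signs, except with probability at most $2\varepsilon$. There are finitely many possible vectors $a/c_t$, so for large $H$ it also keeps $\theta$ in the cube, except with probability at most $\varepsilon$.

We have paired two sets of outcomes, each of conditional probability at least $\frac12-3\varepsilon$, with identical observations and opposite values of $Y_t$. The losses at paired outcomes sum to one. The expected loss in period $t$ is therefore at least $(\frac34-2\varepsilon)(\frac12-3\varepsilon)$, which exceeds $\frac13$ for small $\varepsilon$. Sum over $t$ and fix a $\theta$ that attains at least the average.
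\end{proof}

\end{document}
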